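# How Far Does Feature Leakage Go? Generic Ties with Blank Null Blocks, Unbounded Inversion with a Null Patch

Claude

*Autonomous unpublished manuscript*

## Abstract

In BlockMNIST-type data, a digit that determines the label occupies a random block, and its other possible positions hold an uninformative null patch. Shah, Jain and Netrapalli [1] analyzed two antipodal digits with a blank patch. They proved that *some* max-margin one-hidden-layer ReLU network has input gradients of equal size at every possible position of the digit. We study how far this *feature leakage* extends among global minimizers of the training objective.

1. For the infinite-width model of [1], almost every distribution on finitely many digits with binary labels, and all but finitely many weight decays, *every* minimizer has identical input gradients at all positions. The patch, the noise and the adversarial budget must be below a positive, data-dependent threshold. The same holds for all max-margin classifiers on almost every set of at most $D+1$ digits in $\mathbb R^D$.
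2. For noiseless data with a blank patch and a generic background, the same conclusion holds at every depth and for any number of classes. The first layer must be fully connected, weight-decayed and no wider than the background.
3. The threshold on the patch cannot be removed or made uniform. For every integer $K\ge1$, we construct $4K+8$ planar digits together with an arbitrarily faint patch on which the gradient ranking is inverted. At *every* data point, *every* max-margin classifier in the model of [1] has a gradient more than $K$ times larger on the null block than on the digit.

## 1 Introduction

Input gradient attributions rank the coordinates of an input by the size of the partial derivatives of the model's output. They are useful only if larger derivatives mark more discriminative features, which Shah et al. [1] call assumption (A). Using the DiffROAR metric, they found that standard models can rank features worse than chance. Using BlockMNIST, they identified a possible cause: gradients highlight positions where *other* instances carry their signal.

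**What is known.** Theorem 1 of [1] proves leakage when the digits are $\pm u^*$, the patch is zero and the noise is small. It leaves three gaps. The data are linearly separable, and the classifier depends on one linear projection, so the direction of its gradient cannot adapt to the instance. The theorem concerns one optimal classifier rather than all of them. Finally, it gives a tie between blocks, whereas a negative DiffROAR score indicates an inverted ranking.

**Is leakage exact for general digits?** We study the following strong form of leakage.

> **Property (E):** *At every input, the gradient is the same vector on all blocks in which the digit can appear.*

Under (E), a gradient map cannot distinguish the block that holds the digit from a null block. We show that (E) is generic when the patch is blank or sufficiently faint (Theorem 1). Linear separability plays no role. With a blank patch and no noise, an optimal network on block data is a *coupling* of optimal networks for the digits alone, and coupled neurons must have the same bias. Generically the bias identifies the neuron, so each neuron can only be coupled with itself. A related argument applies to deep networks when the inputs have a large enough generic background (Theorem 2).

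**Can leakage go beyond a tie?** The theory in [1] omits the null patch. We show that the patch can change the answer, because a neuron can use it as a second bias. On alternately labelled vertices of a slightly perturbed polygon, a faint patch drives the positive neurons to add the two blocks and the negative neurons to subtract them. Their gradients nearly cancel on the digit and reinforce each other on the null block (Theorem 3). Block-level DiffROAR then takes its smallest possible value, $-1/2$.

**Paper organization:** Section 2 reviews earlier work, and Section 3 sets up the model and the coupling description. Sections 4 and 5 state the results on exact leakage, and Section 6 gives the inversion example. The three theorems are proved in Appendices A–C.

## 2 Related work

**Feature leakage and gradient fidelity.** DiffROAR [1] builds on the remove-and-retrain method [2]. Later work measures leakage on BlockMNIST and reduces it by regularization or model editing [3, 4]. Theory for robust models relates their gradients to a signal manifold [5] or explains their sparsity [6]. To our knowledge, Theorem 1 of [1] remains the closest rigorous result on leakage in block data.

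**Feature averaging and learned symmetry.** On nearly orthogonal clusters, gradient methods reach non-robust networks [7], and on orthogonal clusters the neurons average the cluster means [8]. Those results concern training dynamics under orthogonality assumptions. Ours concern global minimizers on general digits. For symmetric data, convexity yields invariant linear models [9] and invariant *distributions* of neurons [10]. Property (E) comes from invariance of each *individual* neuron. Maass and Fontbona [10] call this strong invariance. They show that a strongly invariant optimum need not exist, and give a universality condition under which the constraint does not change the infimum of the quadratic risk. We give conditions under which every optimum is strongly invariant.

**Optimal shallow networks.** As in [1], our model is motivated by the max-margin limit of Chizat and Bach [11]. We use the known fact that optimal ReLU networks have at most one neuron of each sign per activation pattern [12, 13, 14]. Locating the support of a perturbed solution through a dual certificate is also an established idea [14, 15]. The passage from small weight decay to maximum margin follows [16].

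## 3 Block data and couplings

**Dataset.** Fix distinct digits $u_1,\dots,u_N\in\mathbb R^D$, with labels $y_a\in\{\pm1\}$ and probabilities $p_a>0$, and fix a null patch $n\in\mathbb R^D$. An input has $d$ blocks in $\mathbb R^D$, of which the first $k\ge2$ are task-relevant. Independently draw $a\sim p$, a uniform position $j\in[k]$, and vectors $g_i$ uniform in the unit ball. The label is $y_a$, and

$$
x_j=u_a+\eta g_j,\qquad x_i=n+\eta g_i\quad(i\le k,\ i\ne j),\qquad x_i=\eta g_i\quad(i>k).
$$

Block $j$ is the *signal block*. The theory in [1] takes digits $\pm u^*$, $n=0$ and $k=d/2$. BlockMNIST has $d=k=2$, $\eta=0$ and $n\ne0$.

**Model.** Let $\phi(t)=\max(t,0)$. A neuron consists of a sign $s$ and a unit vector $\Theta=(r_1,\dots,r_d,b)$. A network is a finite nonnegative measure $\mu$ on neurons, with mass $|\mu|$ and output

$$
f_\mu(x)=\int s\,\phi\big(\langle\Theta,(x,1)\rangle\big)\,d\mu .
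$$

When we write a non-unit vector as a neuron, its norm is absorbed into the mass. The input gradient on block $i$ is $\nabla_if_\mu(x)=\int s\,\sigma\,r_i\,d\mu$. Here $\sigma$ is $1$ on neurons with positive pre-activation, $0$ on those with negative pre-activation, and any measurable choice in $[0,1]$ on the rest. Our theorems hold for every such choice.

**Objective.** Let $\ell(t)=\log(1+e^{-t})$, and let $\mathcal B_\epsilon$ be the $\ell_2$ or $\ell_\infty$ ball of radius $\epsilon\ge0$. A network is *optimal* if it minimizes $J(\mu)=\Phi(f_\mu)+|\mu|$ with a finite value. There are two cases.

- For weight decay $\lambda>0$, set $\Phi(f)=\lambda^{-1}\,\mathbb E\max_{\delta\in\mathcal B_\epsilon}\ell\big(yf(x+\delta)\big)$.
- For $\lambda=0$, set $\Phi(f)=0$ if $yf(x+\delta)\ge1$ for all $(x,y)$ in the support and all $\delta\in\mathcal B_\epsilon$. Otherwise set $\Phi(f)=\infty$.

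By homogeneity, the mass penalty is equivalent to weight decay on all parameters, including biases. For $\lambda=\epsilon=0$, the optimal networks are the max-margin classifiers of [1], up to scale.

A network is *tied* if almost every neuron has $r_1=\dots=r_k$ and $r_i=0$ for $i>k$. A tied network is a function of $x_1+\dots+x_k$ and satisfies (E).

**The digit problem.** Put $z_a=(u_a/\sqrt k,1)$. For a measure $\nu$ on pairs $(s,\theta)$ with $\theta$ a unit vector in $\mathbb R^{D+1}$, define

$$
\gamma_a(\nu)=y_a\int s\,\phi(\langle\theta,z_a\rangle)\,d\nu,\qquad J_0(\nu)=\Phi_0(\gamma(\nu))+|\nu|.
$$

For $\lambda>0$, let $\Phi_0(\gamma)=\sum_a\omega_a\ell(\gamma_a)$ with $\omega=p/\lambda$. For $\lambda=0$, let $\Phi_0$ be $0$ if all $\gamma_a\ge1$ and $\infty$ otherwise.

A block neuron has projections $P_j\Theta=(\sqrt k\,r_j,b)$ for $j\le k$. Conversely, $\theta=(r,b)$ has the tied *lift* $\hat\theta=(r/\sqrt k,\dots,r/\sqrt k,0,\dots,0,b)$.

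**Proposition 1.** *Let $n=0$ and $\eta=\epsilon=0$. Then $\min J=\min J_0$. A network $\mu$ is optimal if and only if each $P_j\mu$ minimizes $J_0$ and almost every neuron has $\|r_1\|=\dots=\|r_k\|$ and $r_i=0$ for $i>k$. In particular, every digit distribution has a tied optimal network.*

*Proof.* The margin of $\mu$ on digit $a$ in position $j$ is $\gamma_a(P_j\mu)$. By Cauchy–Schwarz,

$$
\frac1k\sum_{j\le k}\|P_j\Theta\|\le\Big(1-\sum_{i>k}\|r_i\|^2\Big)^{1/2}\le1. \tag{1}
$$

Equality holds throughout exactly under the stated conditions on the neuron. Hence $J(\mu)\ge\frac1k\sum_jJ_0(P_j\mu)\ge\min J_0$. The lift of a minimizer of $J_0$ attains this bound. ∎

Thus the optimal networks are the couplings of $k$ optimal digit networks in which coupled neurons share their sign and bias.

## 4 Exact leakage for almost all digits

Proposition 1 extends the existence of a leaking classifier to all digits. Existence alone is weak evidence, as the next example shows.

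**An optimal network without leakage.** Take $n=0$ and $\lambda=\eta=\epsilon=0$. Label the digits $\pm e_1$ positive and $\pm e_2$ negative. Since $\phi(t+b)+\phi(-t+b)=b+\max(|t|,|b|)$, a unit neuron contributes at most $1/\sqrt k$ to $\sum_a\gamma_a$. The optimal mass is therefore at least $4\sqrt k$. With independent uniform signs $\varsigma_j$, this mass is attained by

$$
f(x)=2\,\mathbb E_\varsigma\Big[\phi\Big(\sum_{j\le k}\varsigma_jx_{j,1}\Big)-\phi\Big(\sum_{j\le k}\varsigma_jx_{j,2}\Big)\Big].
$$

Fix any constant value for $\phi'(0)$, as backpropagation does. At each data point, the gradient of $f$ has norm $1$ on the signal block and vanishes on all other blocks.

**Theoretical analysis.** Our first theorem shows that such examples are exceptional. Call $(u,p,\lambda)$ *rigid* if there is $\rho>0$ such that, whenever $\|n\|+\eta+\epsilon<\rho$, optimal networks exist and all of them are tied.

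**Theorem 1.** *Fix $D$, $N$, $d\ge k\ge2$ and the labels.*

*(a) For Lebesgue-almost every $(u,p)$, the triple $(u,p,\lambda)$ is rigid for all but finitely many $\lambda>0$.*

*(b) If $N\le D+1$, then $(u,p,0)$ is rigid for almost every $u$ and every $p$.*

Part (a) allows any number of digits and needs no linear separability. In both parts, the gradients remain *exactly* equal under small noise, a small patch and a small adversarial budget. Adversarial training must therefore pass a positive budget threshold before it has any effect on the ranking of the task-relevant blocks.

The proof gives a sufficient condition for rigidity that applies to every $N$, $p$ and $\lambda\ge0$ (Lemma 2). Its main requirement is that optimal digit neurons of the same sign have distinct biases. To show that this is generic, we keep the rays through the points $z_a$ fixed and tilt the hyperplane that cuts them. The tilt preserves the neurons up to a rotation, while changing the coordinate that serves as their bias.

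## 5 Exact leakage at any depth

A scalar bias need not identify a neuron in a deep network. Weights on background pixels are also shared between positions, and they can take over its role.

**Dataset.** Each example now has a digit $u_a\in\mathbb R^D$ and a background $c_a\in\mathbb R^{D'}$. The training set contains every example in all $k$ positions. The other $k-1$ task-relevant blocks are zero, and the remaining $D'$ coordinates hold $c_a$.

**Model.** The model is any function of $Wx$ and of finitely many further parameters $\vartheta$. The matrix $W=(W_1,\dots,W_k,W_0)$ has $m$ rows, and $\vartheta$ includes all biases and later layers. The objective is

$$
\frac1k\sum_{j\le k}\sum_{a\le N}L_a(W_ju_a+W_0c_a,\vartheta)+\|W\|_F^2. \tag{2}
$$

The functions $L_a$ take values in $[0,\infty]$ and include any penalty on $\vartheta$. We assume that they are definable in an o-minimal expansion of the real field (see Appendix A). This covers ReLU, sigmoid and tanh networks of any depth, with cross-entropy, squared loss or hard margin constraints, and any number of classes.

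**Theorem 2.** *Suppose $\min(m,N)\le D'$. For almost every $(u_a,c_a)_{a\le N}$, every global minimizer of (2) with finite value has $W_1=\dots=W_k$, and hence satisfies (E). For every $D'\ge1$, there are $D$, $N$ and losses for which, with $m=D'+1$, minimizers with unequal $W_j$ exist on an open set of data.*

When half of the blocks are task-relevant, as in [1], the hypothesis holds if the first layer is at most half as wide as the input.

## 6 A faint null patch can invert the ranking

We return to the model of Section 3, with two blocks as in BlockMNIST.

**Dataset.** Let $d=k=D=2$. Fix an integer $K\ge1$, and put $M=2K+4$ and $\alpha=\pi/M$. For indices modulo $2M$, define

$$
v_a=(\cos a\alpha,\sin a\alpha),\qquad w_a=(-\sin a\alpha,\cos a\alpha),\qquad y_a=(-1)^a .
$$

Choose a unit vector $e$ for which the $2M$ numbers $\langle w_a,e\rangle$ are distinct. For $t>0$, take uniform probabilities, $\eta=\epsilon=0$, and

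$$
n=t^2e,\qquad u_a=n+v_a+t^3e\,\mathbf 1[a\text{ odd}]. \tag{3}
$$

**Theorem 3.** *Fix $K$, and let $t>0$ be sufficiently small. For $\lambda=0$ and for all sufficiently small $\lambda>0$, every optimal network on (3) satisfies*

$$
\|\nabla_{\rm null}f(x)\|>K\,\|\nabla_{\rm signal}f(x)\|\qquad\text{at every data point }x. \tag{4}
$$

*For each such $\lambda$, this persists under all sufficiently small changes to the digits, the probabilities, the patch, $\eta$ and $\epsilon$.*

**Why the ranking inverts.** Put $T=\tan(\alpha/2)$. Let $g_+(v)$ and $g_-(v)$ be the sums of $\phi(\langle w_l,v\rangle)$ over odd and even $l$, respectively. At $t=0$, many couplings are optimal, and the two perturbations in (3) select among them. Shifting the odd digits gives the positive neurons distinct biases, which ties them. The patch penalizes a negative neuron unless its two weight vectors cancel on $n$. As $t\to0$, every max-margin classifier converges to

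$$
f^*(x_1,x_2)=\frac{g_+(x_1+x_2)-g_-(x_1-x_2)}{T}. \tag{5}
$$

At the data, its gradient has norm $O(M)$ on the digit and $\Theta(M^2)$ on the null block.

**Consequence for DiffROAR.** DiffROAR is the best accuracy attainable from the top-ranked features minus the best accuracy attainable from the bottom-ranked ones, with masked features set to zero [1]. Rank the two blocks of (3) by gradient norm. The top block is always the patch, whose content and position are independent of the label, so it gives accuracy $1/2$. The bottom block is always the digit and gives accuracy $1$. Block-level DiffROAR is thus $-1/2$, the minimum for balanced binary labels.

## 7 Discussion and conclusion

The tie found in [1] holds far beyond linearly separable data. Under the hypotheses of Theorems 1 and 2, it holds for every global minimizer at every input. The two examples mark the limits of this extension. The example in Section 4 shows that not all digit sets are rigid. Theorem 3 shows that, with a null patch, a tied optimum can fail to exist on an open set of data. In that case no constant bounds the factor by which the null block outranks the digit.

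Our results concern exact global minimizers, and we do not prove that gradient descent reaches them. The threshold in Theorem 1 is not explicit, so the theorem does not cover the full-contrast patch of BlockMNIST itself. We also do not prove genericity for max-margin classifiers when $N>D+1$, and Theorem 1(a) says nothing about one prescribed $p$, such as the uniform distribution. In these cases Lemma 2 still gives a sufficient condition. Whether that condition holds for almost all digits remains open.

# Appendices

## A Proof of Theorem 1

We use three standard facts.

**Convexity.** A finite convex function on an open convex set has a subgradient everywhere. It is differentiable exactly where the subgradient is unique, and this is the case almost everywhere [19, §§23, 25].

**Definability.** A structure on $\mathbb R$ is o-minimal if each of its first-order definable subsets of $\mathbb R$ is a finite union of points and intervals. The ordered real field with the exponential function is o-minimal [17]. In an o-minimal expansion of the real field, a definable set with empty interior is Lebesgue-null, by cell decomposition [18, Ch. 3].

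**Continuity.** Fix $\lambda$. Let $(u,p,n)$ converge and $\eta,\epsilon\to0$, and suppose the limiting problem has finite value. Then the optimal values converge, optimal networks have bounded mass, and their weak limits are optimal. Indeed, a limiting optimum gives an upper bound on the values, after multiplication by $1+\delta$ with $\delta$ arbitrarily small if $\lambda=0$. For the matching lower bound, note that $f_\mu$ is $|\mu|$-Lipschitz, so weak convergence of networks implies locally uniform convergence of outputs.

### A.1 Certificates

For $w\in\mathbb R^N$, let

$$
V(w)=\min_\nu\big\{\Phi_0(\gamma(\nu)-w)+|\nu|\big\}.
$$

This function is convex. It is finite because ReLU networks interpolate arbitrary values at distinct points, and the minimum is attained by weak compactness. A *certificate* is a vector $q\in\partial V(0)$. For any $q\in\mathbb R^N$, define

$$
G_q(\theta)=\sum_aq_ay_a\,\phi(\langle\theta,z_a\rangle),\qquad \mathcal T_q=\{(s,\theta):\|\theta\|=1,\ sG_q(\theta)=1\}.
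$$

We call the neurons in $\mathcal T_q$ *tight*.

**Lemma 1.** *The network $\nu$ minimizes $J_0$ and $q$ is a certificate if and only if the following hold.*

- *(K1) $|G_q(\theta)|\le\|\theta\|$ for all $\theta$.*
- *(K2) $\nu$ is concentrated on $\mathcal T_q$.*
- *(K3) For $\lambda>0$, each $q_a=\omega_a|\ell'(\gamma_a(\nu))|$. For $\lambda=0$, each $q_a\ge0$, $\gamma_a(\nu)\ge1$ and $q_a(\gamma_a(\nu)-1)=0$.*

*In that case, two distinct tight neurons of the same sign have pre-activations of strictly opposite signs at some $z_a$ with $q_a>0$. In particular, $\mathcal T_q$ is finite.*

*Proof.* The two properties together say that $(\nu,0)$ minimizes $\Phi_0(\gamma(\nu')-w)+|\nu'|-\langle q,w\rangle$ over $(\nu',w)$. With $\zeta=\gamma(\nu')-w$, this expression becomes

$$
\big[\Phi_0(\zeta)+\langle q,\zeta\rangle\big]+\int(1-sG_q)\,d\nu' .
$$

Minimality of the first term is (K3). Minimality of the second is (K1) together with (K2).

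If distinct tight neurons $(s,\theta)$ and $(s,\theta')$ had no such $z_a$, then $sG_q(\theta+\theta')=2>\|\theta+\theta'\|$, contradicting (K1). ∎

Call the digit problem *regular* if it satisfies three conditions.

- (R1) The certificate is unique.
- (R2) Distinct tight neurons of the same sign have distinct biases.
- (R3) If $(s,\theta)$ is tight and $y_a=s$, then $\langle\theta,z_a\rangle\ne0$.

### A.2 Regular problems are rigid

**Lemma 2.** *If the digit problem is regular, then $(u,p,\lambda)$ is rigid.*

*Proof.* For small $\|n\|+\eta+\epsilon$, the value is finite, so optimal networks exist by weak compactness. Let $\Gamma$ be the group generated by permutations of the first $k$ blocks and by negation of the remaining blocks. The functional $\Phi$ is convex, $\Gamma$-invariant and nonincreasing in the margins. The neurons fixed by $\Gamma$ are exactly the tied ones.

**Step 1: optimal neurons approach lifts of tight neurons.** Take a sequence of problems with $\|n\|+\eta+\epsilon\to0$. Denote their losses by $\Phi_m$, their values by $J_m^*$, and optimal networks by $\mu_m$. Suppose that support points $(s,\Theta_m)$ of $\mu_m$ converge to $(s,\Theta)$. We claim that $(s,\Theta)$ is the lift of a tight neuron.

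Averaging over $\Gamma$ preserves optimality and can only enlarge the support, so assume that $\mu_m$ is invariant. Let $\mu_m^\circ$ be its restriction to the $1/m$-neighborhood of the orbit of $(s,\Theta_m)$, and put $h_m=f_{\mu_m^\circ}/|\mu_m^\circ|$. These functions converge locally uniformly to the average output over the orbit of $(s,\Theta)$. On the unperturbed input with digit $a$ in any position, that average has margin

$$
w_a=\frac{sy_a}{k}\sum_{j\le k}\phi(\langle P_j\Theta,z_a\rangle).
$$

Take any network $\mu'$ and any $t>0$, and put $\tau=|\mu_m^\circ|/(|\mu_m^\circ|+t)$. The network $(1-\tau)(\mu_m-\mu_m^\circ)+\tau\mu'$ has output and mass

$$
(1-\tau)f_{\mu_m}+\tau(f_{\mu'}-th_m),\qquad(1-\tau)|\mu_m|+\tau(|\mu'|-t).
$$

Optimality of $\mu_m$ and convexity of $\Phi_m$ give

$$
J_m^*\le\Phi_m(f_{\mu'}-th_m)+|\mu'|-t. \tag{6}
$$

Choose $\mu'$ to be the lift of a minimizer defining $V(tw)$. By continuity and Proposition 1, $J_m^*\to V(0)$. Passing to the limit in (6) gives $V(0)\le V(tw)-t$. When $\lambda=0$, we first multiply both $\mu'$ and $t$ by $1+\delta$, and let $\delta\to0$ after taking the limit.

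By (R1), $V$ is differentiable at $0$ with gradient $q$. Letting $t\to0$ and using (K1) and (1), we obtain

$$
1\le\langle q,w\rangle=\frac1k\sum_jsG_q(P_j\Theta)\le\frac1k\sum_j\|P_j\Theta\|\le1.
$$

Hence $r_i=0$ for $i>k$, and every $(s,P_j\Theta)$ is tight. These $k$ neurons share their bias, so they coincide by (R2). This proves the claim.

**Step 2: neurons close to these lifts are tied.** By (R3), we can choose a small ball around each lifted tight neuron $(s,\hat\theta)$ with the following property. For small $\|n\|+\eta+\epsilon$, at each attacked input with label $s$, the pre-activation has constant sign on the ball. These balls are $\Gamma$-invariant. By Step 1 and compactness, they contain the support of every optimal $\mu$ once $\|n\|+\eta+\epsilon$ is small enough.

Let $(s,\Theta)$ lie in such a ball, and let $\bar\Theta$ be the mean of its orbit. Jensen's inequality gives

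$$
\phi(\langle\bar\Theta,(x,1)\rangle)\le\frac1{|\Gamma|}\sum_{g\in\Gamma}\phi(\langle g\Theta,(x,1)\rangle),
$$

with equality at all attacked inputs with label $s$. Replace each $\Theta$ in $\mu$ by $\bar\Theta$. At every attacked input, the resulting margin is at least that of the $\Gamma$-average of $\mu$. The new loss is therefore at most $\Phi(f_\mu)$.

The new mass is $\int\|\bar\Theta\|\,d\mu$. Optimality forces $\|\bar\Theta\|=1$ almost everywhere, and strict convexity of the Euclidean ball then gives $\Theta=\bar\Theta$. ∎

### A.3 Regularity is generic

For $\lambda>0$, parameterize the digit problem by $(u,\omega)$. For $\lambda=0$, parameterize it by $u$ and assume $N\le D+1$.

**Lemma 3.** *In both cases, the non-regular parameters form a definable null set.*

*Proof.* By Carathéodory's theorem, $N+1$ neurons suffice in the definition of $V$. Thus $V$ is definable in the real exponential field, jointly in $w$ and the parameters. So are the following three sets of parameters:

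- $S_1$, where (R1) holds;
- $S_2$, where some certificate satisfies (R2);
- $S_3$, where some certificate satisfies (R3).

Their intersection is the regular set, so it suffices to show that each is dense. We may start from data for which any $D+1$ or fewer of the $z_a$ are linearly independent. Fix $\nu$ and $q$ satisfying (K1)–(K3).

**Condition (R3) holds at every digit with $q_a>0$.** Suppose that $(s,\theta)$ is tight, $y_a=s$ and $\langle\theta,z_a\rangle=0$. The data vectors orthogonal to $\theta$ are independent. Choose $\xi$ with $\langle\xi,z_a\rangle=1$ that is orthogonal to the others among them. For small $t>0$,

$$
sG_q(\theta+t\xi)+sG_q(\theta-t\xi)=2+q_at,\qquad\|\theta+t\xi\|+\|\theta-t\xi\|=2+O(t^2).
$$

By (K1), $q_a=0$.

**Tilting.** Let $e_0$ be the last basis vector of $\mathbb R^{D+1}$, and let $e'$ be close to $e_0$. Choose a rotation $R$ close to the identity with $Re'=\|e'\|e_0$. Set

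$$
\tau_a=\langle e',z_a\rangle,\qquad z_a'=\frac{\|e'\|}{\tau_a}Rz_a,\qquad q_a'=\frac{\tau_a}{\|e'\|}q_a .
$$

Each $z_a'$ has last coordinate $1$, so these vectors define nearby digits. For the new digits, $G'_{q'}(R\theta)=G_q(\theta)$. Hence (K1) is preserved, and the tight neurons become $(s,R\theta)$, with biases $\langle\theta,e'\rangle/\|e'\|$.

Now take any network $\tilde\nu$ on $\mathcal T_q$, rotate it by $R$, and divide its mass by $\|e'\|$. The result satisfies (K2) and has margins $\gamma_a(\tilde\nu)/\tau_a$. Only (K3) remains to be arranged.

**Case I: $\lambda>0$.** Given $\nu$, condition (K3) determines $q$ and makes it positive. So (R1) and (R3) hold.

Choose $e'$ arbitrarily close to $e_0$ so that $\langle\theta,e'\rangle$ separates the finitely many tight vectors $\theta$. Take $\tilde\nu=\nu$ and

$$
\omega_a'=\frac{q_a'}{|\ell'(\gamma_a(\nu)/\tau_a)|}.
$$

Then $\omega'$ is close to $\omega$, condition (K3) holds, and $q'$ satisfies (R2). Thus $S_2$ is dense.

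**Case II: $\lambda=0$.** All the $z_a$ are independent, so every $\tau$ close to $\mathbf 1$ arises from some $e'$ close to $e_0$.

*Density of $S_1$.* The tilted value function is $V'(w)=V\big((\tau_a(1+w_a)-1)_a\big)/\|e'\|$. It is differentiable at $0$ for almost every $\tau$.

*Density of $S_3$.* Take $\tau_a=1$ when $q_a>0$, and $\tau_a$ slightly below $1$ otherwise. With $\tilde\nu=\nu$, condition (K3) holds, and digits with $q_a=0$ have margin greater than $1$. Move these digits slightly so that they avoid the finitely many tight hyperplanes. This preserves (K1)–(K3). The remaining digits satisfy (R3) by the argument above.

*Density of $S_2$.* Form $\tilde\nu$ by adding a small mass $\delta_{s,\theta}>0$ to $\nu$ at every tight neuron. Put $\tau_a=1+\gamma_a(\tilde\nu)-\gamma_a(\nu)$. Then $\gamma_a(\tilde\nu)/\tau_a\ge1$, with equality when $q_a>0$. So (K3) holds.

A tight $\theta$ of sign $s$ minimizes $\|\cdot\|-sG_q$. At a local minimum of a finite sum of locally Lipschitz functions, zero lies in the sum of their Clarke subdifferentials [20, §2.3]. Hence

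$$
\theta=s\sum_aq_ay_a\sigma_az_a\qquad\text{for some }\sigma_a\in\partial\phi(\langle\theta,z_a\rangle).
$$

For two distinct tight neurons $(s,\theta)$ and $(s,\theta')$, it follows that

$$
\langle\theta-\theta',e'\rangle=s\sum_aq_ay_a(\sigma_a-\sigma_a')\tau_a. \tag{7}
$$

This is an affine function of $\delta$, and the coefficient of $\delta_{s,\theta}$ is

$$
\sum_aq_a(\sigma_a-\sigma_a')\,\phi(\langle\theta,z_a\rangle).
$$

Every term is nonnegative, because $\sigma_a=1$ whenever $\langle\theta,z_a\rangle>0$. By Lemma 1, some term is positive, after exchanging $\theta$ and $\theta'$ if necessary. So (7) is nonzero outside a hyperplane of values of $\delta$. An arbitrarily small $\delta$ avoids these hyperplanes for all pairs, and gives (R2). ∎

**Proof of Theorem 1.** Part (b) follows from Lemmas 2 and 3. For part (a), the map $(p,\lambda)\mapsto p/\lambda$ is a diffeomorphism onto $(0,\infty)^N$. By Lemma 3 and Fubini's theorem, for almost every $(u,p)$ the non-regular values of $\lambda$ form a null set. This set is definable, so it is finite. Lemma 2 completes the proof. ∎

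## B Proof of Theorem 2

Here we put $z_a=(u_a/\sqrt k,c_a)$, $Z=(z_1,\dots,z_N)$ and $B_j=(\sqrt k\,W_j,W_0)$. The objective (2) equals $\frac1k\sum_jJ_Z(B_j,\vartheta)$, where

$$
J_Z(B,\vartheta)=\sum_aL_a(Bz_a,\vartheta)+\|B\|_F^2 .
$$

Taking equal $W_j$ shows that (2) has infimum $\inf J_Z$. At a finite global minimum, each $(B_j,\vartheta)$ therefore minimizes $J_Z$.

The set of data for which the conclusion holds is definable, so it suffices to prove that it is dense. Fix $Z$. If $\inf J_Z=\infty$, there is nothing to prove. Otherwise the function

$$
v(S)=\inf_{C,\vartheta}\Big\{\sum_aL_a(Cz_a,\vartheta)+\operatorname{tr}(CSC^\top)\Big\}
$$

is finite and concave on the positive definite matrices. Choose $A$ arbitrarily close to the identity so that $v$ is differentiable at $S=(A^\top A)^{-1}$. If $J_{AZ}$ has no minimizer, the conclusion holds vacuously at $AZ$.

If $(B,\vartheta)$ minimizes $J_{AZ}$, then $(C,\vartheta)$ with $C=BA$ attains $v(S)$. Thus $C^\top C$ is a supergradient of $v$ at $S$, and must equal $\nabla v(S)$. All minimizers $B$ therefore have the same kernel $\mathcal K$.

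A minimizer vanishes on the orthogonal complement of the data, since otherwise its norm could be reduced. Its rank is thus at most $\min(m,N)\le D'$, and so $\dim\mathcal K\ge D$. Choose a rotation $R$ arbitrarily close to the identity with

$$
R\mathcal K+(\{0\}\times\mathbb R^{D'})=\mathbb R^{D+D'} .
$$

For the data $RAZ$, all minimizers have kernel $R\mathcal K$. At a minimizer of (2), each difference $B_i-B_j$ vanishes on $R\mathcal K$. It also vanishes on $\{0\}\times\mathbb R^{D'}$, because $W_0$ is shared. Hence $B_i=B_j$, which proves density.

**Failure at $m=D'+1$.** Take $D=1$. Let $L_a(h)=0$ if $\|h\|\ge1$, and $L_a(h)=\infty$ otherwise. Let the $z_a$ be the vectors $e_i$ and $(e_i\pm e_l)/\sqrt2$, for $i<l$, in $\mathbb R^m$.

The constraints force the diagonal entries of $B^\top B$ to be at least $1$. If these all equal $1$, the constraints force the other entries to vanish. So the minimizers of $J_Z$ are the orthogonal matrices. By compactness and rescaling, minimizers for nearby data are close to orthogonal, and hence invertible.

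Let $B$ be such a minimizer, and let $Q$ be the reflection across the span of its last $D'$ columns. Then $QB$ is a minimizer with the same background weights and a different first column. Using $QB$ in one position and $B$ in the others gives a minimizer of (2) with unequal $W_j$. ∎

## C Proof of Theorem 3

The constants $c,C>0$ and all implicit constants may depend on $M$ and $e$, but not on $t$. Steps 1–5 concern $\lambda=0$. Write

$$
\xi=t^3e,\qquad\tilde v_a=u_a-n,\qquad s_l=(-1)^{l+1},\qquad A=\frac1{\sin\alpha},\qquad m_0=\frac{2\sqrt2\,M}{T}.
$$

We have $\langle w_l,v_a\rangle=\sin((a-l)\alpha)$ and $w_{l+M}=-w_l$. Since $M$ is even, $g_+$ and $g_-$ are even functions. Summing sines gives $g_+(v_a)=A$ and $g_-(v_a)=\cot\alpha$ for even $a$, with the two values exchanged for odd $a$. Consequently,

$$
g_+(v_a)-g_-(v_a)=y_aT,\qquad g_+(v_a)+g_-(v_a)=1/T. \tag{8}
$$

For even $a$, the function $g_+$ is linear near $v_a$, and reflection symmetry shows that it equals $A\langle v_a,\cdot\rangle$ there. The same holds for $g_-$ when $a$ is odd.

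**Step 1: the regular polygon.** Let $H_0(r,\beta)=\sum_ay_a\phi(\langle r,v_a\rangle+\beta)$. The same sums give $H_0(w_l,0)=s_lT$. We claim that

$$
|H_0(r,\beta)|\le T\|r\|, \tag{9}
$$

and that equality with $r\ne0$ requires $(r,\beta)$ to be a positive multiple of some $(w_l,0)$.

Put $h(v)=\langle r,v\rangle+\beta$. If the active set $\{a:h(v_a)>0\}$ is empty or full, then $H_0=0$. Otherwise it is an arc. Each $v_a$ is the midpoint of the side of the circumscribed polygon with endpoints $v_a\pm Tw_a$. The alternating sum over the arc therefore telescopes to $\frac12(\pm h(Q)\pm h(Q'))$, where $Q$ and $Q'$ are the polygon vertices at the two ends of the arc.

The vertex $Q$ is at distance $T$ from both an active point and an inactive point $v_a$. Hence $-T\|r\|<h(Q)\le T\|r\|$. Equality requires $h(v_a)=0$ and $r$ parallel to $w_a$, which gives $\beta=0$. The same holds for $Q'$, proving the claim.

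**Step 2: a lower bound on the mass.** Put $q_a=1+y_a\langle v_a,\xi\rangle>0$. Using $\sum_av_av_a^\top=MI$, we get

$$
\sum_aq_a=2M,\qquad\sum_aq_ay_a=0,\qquad\sum_aq_ay_a\tilde v_a=M\xi-M\xi=0.
$$

It follows that

$$
H_t(r,\beta):=\sum_aq_ay_a\,\phi(\langle r,\tilde v_a\rangle+\beta)=\frac12\sum_aq_ay_a\,\big|\langle r,\tilde v_a\rangle+\beta\big| .
$$

Let $\theta_l=(w_l,-\langle w_l,\xi\rangle\mathbf 1[l\text{ odd}])$. Its pre-activation vanishes at $\tilde v_l$ and $\tilde v_{l+M}$. At all other digits it has the sign of $\langle w_l,v_a\rangle$. In the last expression for $H_t(\theta_l)$, the terms linear in $\xi$ cancel between $a$ and $a+M$. Thus $H_t(\theta_l)=s_lT+O(t^6)$.

Let $\Delta_s(\theta)$ be the distance from $\theta$ to the union of the rays $\mathbb R_{\ge0}\theta_l$ with $s_l=s$. Write $\|(r,\beta)\|_*=(\|r\|^2+\beta^2/2)^{1/2}$. We claim that, for small $t\ge0$,

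$$
sH_t(\theta)\le(T+Ct^6)\|\theta\|_*-c\,\Delta_s(\theta). \tag{10}
$$

By homogeneity, take $\|\theta\|=1$. Outside fixed small neighborhoods of the points $(w_l,0)$ with $s_l=s$, Step 1 gives a uniform gap between $sH_0$ and $T\|\cdot\|_*$. There, (10) follows from the uniform convergence $H_t\to H_0$.

Inside such a neighborhood, write $\theta=(r,\beta)=\varrho\,\theta_l+\zeta$, where $\varrho=\langle r,w_l\rangle$ and $\zeta=(\zeta_1v_l,\zeta_2)$. In the absolute-value expression for $H_t$, the terms with $a\ne l,l+M$ are linear on this neighborhood. At $t=0$, their dependence on $\zeta$ cancels under $a\mapsto2l-a$. The two remaining terms have $sy_a=-1$. Therefore

$$
sH_t(\theta)=\varrho\,\big(T+O(t^6)\big)-\tfrac12\big(|\zeta_1+\zeta_2|+|\zeta_1-\zeta_2|\big)+O(t^3)\|\zeta\|.
$$

Since $0<\varrho\le\|\theta\|_*$ and $\Delta_s(\theta)\le\|\zeta\|$, this proves (10).

Now consider a unit block neuron $(r_1,r_2,b)$ with sign $s$. Put

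$$
\kappa=\langle r_1+r_2,n\rangle,\qquad\beta=b+\kappa,\qquad\Delta=\Delta_s(r_1,\beta)+\Delta_s(r_2,\beta).
$$

Its pre-activation on digit $a$ in position $j$ is $\langle r_j,\tilde v_a\rangle+\beta$. By Cauchy–Schwarz,

$$
\sum_{j=1}^2\|(r_j,\beta)\|_*\le\sqrt2\,(1+2\kappa\beta-\kappa^2)^{1/2}\le\sqrt2\,(1+\kappa\beta-\kappa^2/2). \tag{11}
$$

Moreover, $|\kappa|\le2t^2$ and $|\beta|\le Ct^3+\Delta$. Combining (10) and (11), and adjusting the constants, gives

$$
\frac{s}{\sqrt2\,T}\sum_{j=1}^2H_t(r_j,\beta)\le1+Ct^5-\kappa^2/2-c\Delta .
$$

Integrate this against a network $\mu$ whose margins are all at least $1$. The left side integrates to at least $2\sum_aq_a/(\sqrt2\,T)=m_0$. Hence

$$
m_0+\int(\kappa^2/2+c\Delta)\,d\mu\le(1+Ct^5)|\mu|. \tag{12}
$$

**Step 3: an upper bound on the mass.** Consider the network

$$
F(x)=\frac1T\Big[\sum_{l\text{ odd}}\Big(1+\frac{4A}{M}\langle w_l,\xi\rangle\Big)\phi\big(\langle w_l,x_1+x_2-2n-\xi\rangle\big)-g_-(x_1-x_2)\Big].
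$$

Since $\sum_{l\text{ odd}}w_lw_l^\top=\frac M2I$, pairing $l$ with $l+M$ gives $\sum_{l\text{ odd}}\langle w_l,\xi\rangle\phi(\langle w_l,v\rangle)=\frac M4\langle\xi,v\rangle$. On digit $a$ in either position, we therefore have

$$
TF=g_+(\tilde v_a-\xi)+A\langle\xi,\tilde v_a-\xi\rangle-g_-(\tilde v_a).
$$

By (8) and the local linearity noted after it, this equals $T-At^6$ for even $a$ and $-T$ for odd $a$. So all margins of $F$ are $1-O(t^6)$.

Each negative neuron $(w_l,-w_l,0)$ has norm $\sqrt2$. Each positive neuron $(w_l,w_l,-\langle w_l,2n+\xi\rangle)$ has norm $\sqrt2\,(1+t^4\langle w_l,e\rangle^2)+O(t^5)$. In the total mass, the corrections $\frac{4A}M\langle w_l,\xi\rangle$ cancel between $l$ and $l+M$. The mass of $F$ is thus $m_0(1+t^4/4)+O(t^5)$.

Rescale $F$ to have margin $1$, and apply (12) to an arbitrary optimal network $\mu_t$. We obtain $|\mu_t|\to m_0$ and

$$
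\int(\kappa^2/2+c\Delta)\,d\mu_t\le m_0t^4/4+O(t^5). \tag{13}
$$

**Step 4: identifying the limit.** Let $\mu_0$ be any weak limit of optimal networks as $t\to0$. It has mass $m_0$ and is feasible at $t=0$. Every inequality leading to (12) is therefore an equality for $\mu_0$. This means that all margins equal $1$, and that $\Delta=0$ and $\|r_1\|=\|r_2\|$ almost everywhere. So each neuron of sign $s$ has the form

$$
(w_l,w_{l'},0)/\sqrt2,\qquad s_l=s_{l'}=s .
$$

The function $v\mapsto f_{\mu_0}(v,0)$ is linear on each sector between consecutive $v_a$, and takes the value $y_a$ at $v_a$. By (8), it equals $(g_+-g_-)/T$. Comparing the jumps of the gradient across the line $\mathbb Rv_l$ gives

$$
\mu_0\{r_1=\pm w_l/\sqrt2\}=2\sqrt2/T=m_0/M\qquad\text{for every }l. \tag{14}
$$

*Positive neurons have $r_1=r_2$.* Fix odd indices $l\ne l'$, and a small open neighborhood $\mathcal U$ of the positive neuron $(w_l,w_{l'},0)/\sqrt2$. On $\mathcal U$, the points of the rays nearest to $(r_1,\beta)$ and $(r_2,\beta)$ are $\varrho\theta_l$ and $\varrho'\theta_{l'}$, with $\varrho$ and $\varrho'$ close to $1/\sqrt2$. Comparing their last coordinates and using the choice of $e$ gives

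$$
\Delta\ge t^3\,\big|\varrho\langle w_l,e\rangle-\varrho'\langle w_{l'},e\rangle\big|\ge ct^3 .
$$

By (13), $\mu_t(\mathcal U)=O(t)$, and so $\mu_0(\mathcal U)=0$.

*Negative neurons have $r_1=-r_2$.* Dividing (13) by $t^4$ and taking the limit gives

$$
\frac12\int\langle r_1+r_2,e\rangle^2\,d\mu_0\le\frac{m_0}4 .
$$

By (14), the positive neurons already contribute $\frac{m_0}{2M}\sum_{l\text{ odd}}\langle w_l,e\rangle^2=m_0/4$. Every negative neuron must therefore satisfy $\langle w_l+w_{l'},e\rangle=0$. By the choice of $e$, this forces $w_{l'}=-w_l$.

Write $\phi(h)=(|h|+h)/2$. Together with (14), these two conclusions show that $f_{\mu_0}$ equals $f^*$ in (5) plus a linear function. That linear function vanishes at all $(v_a,0)$ and $(0,v_a)$, so it is zero.

**Step 5: the gradients.** At $(v_a,0)$, first take $\sigma=1/2$ on the neurons with zero pre-activation. By reflection symmetry and homogeneity, the corresponding gradients of $g_\pm$ at $v_a$ are $g_\pm(v_a)v_a$. Equation (8) gives

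$$
\nabla_{\rm signal}f_{\mu_0}=y_av_a,\qquad\nabla_{\rm null}f_{\mu_0}=v_a/T^2 .
$$

The neurons with zero pre-activation have total mass $m_0/M$, and their weights have norm $1/\sqrt2$ on each block. Any other choice of $\sigma$ thus changes each block of the gradient by at most $1/T$. The same computation applies at $(0,v_a)$. Since $1/T\ge M/2=K+2$,

$$
\|\nabla_{\rm null}f_{\mu_0}\|\ge T^{-2}-T^{-1}>K(1+T^{-1})\ge K\,\|\nabla_{\rm signal}f_{\mu_0}\| .
$$

The condition that (4) holds for every choice of $\sigma$ is open in $(\mu,x)$. To see this, let $\mu_i\to\mu$ weakly and $x_i\to x$, and take admissible choices $\sigma_i$. Along a subsequence, $\sigma_i\mu_i$ converges weakly to $\sigma\mu$ for some $0\le\sigma\le1$. This $\sigma$ equals $1$ where the limiting pre-activation is positive and $0$ where it is negative. Limits of gradients are therefore gradients, and the failure of (4) passes to limits.

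Since $\mu_0$ was an arbitrary limit point, (4) holds for every optimal network once $t$ is small enough.

**Step 6: weight decay and perturbations.** Fix such a $t$, and let $m_*$ be the optimal mass for $\lambda=0$. For $\lambda>0$, let $\mu^\lambda$ be an optimal network and let $\gamma_{\min}$ be its smallest margin.

For every $R>0$, comparison with $R\mu_t$ shows that the expected loss of $\mu^\lambda$ is at most $\ell(R)+\lambda Rm_*$. So this loss tends to $0$ as $\lambda\to0$, and $|\mu^\lambda|\to\infty$. There are $4M$ equally likely data points. Comparison with the max-margin network of mass $|\mu^\lambda|$ gives

$$
\frac{\ell(\gamma_{\min})}{4M}\le\ell\big(|\mu^\lambda|/m_*\big),\qquad\text{and hence}\qquad\gamma_{\min}\ge|\mu^\lambda|/m_*-O(1).
$$

Every weak limit of $m_*\mu^\lambda/|\mu^\lambda|$ is therefore optimal for $\lambda=0$. Condition (4) is open and invariant under positive scaling, so it holds for all sufficiently small $\lambda$.

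Finally, fix $\lambda=0$ or any such $\lambda>0$. Openness of (4) and the continuity fact in Appendix A show that (4) persists under small changes of $u$, $p$, $n$, $\eta$ and $\epsilon$. ∎
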